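\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{ass}[thr]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\guess}{\overline{\boldsymbol{\theta}}}
\newcommand{\reach}{\overline{\Theta}}
\newcommand{\vout}{\boldsymbol{\theta}_{\mathrm{OUT}}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\est}[1]{\widehat{\nabla}_{#1}J}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}~~}

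\title{Guessing the Iterate Simplifies the Analysis of\\ Trajectory Reuse in Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Policy gradient} (PG) methods usually discard each trajectory after one update. Montenegro, Mansutti, Mussi, Papini, and Metelli proved that their algorithm RT-PG, which keeps the data of the last $\omega$ iterations, finds an $\epsilon$-approximate stationary point with $\tO(\epsilon^{-2}\omega^{-1})$ trajectories, and with $\tO(\epsilon^{-1})$ if it keeps everything. Their proof uses Freedman's inequality, two nested covering arguments, and a conversion from tail bounds to expectations. We give a short, self-contained proof of the same theorem that needs none of these. The difficulty is that the gradient is estimated at a point computed from the reused data. We evaluate the estimator at a \emph{random guess} of that point, along a random guess of the direction of the error. The guess ignores the reused data, so an elementary exponential moment bound applies to it, and its probability of being nearly right is the same for every run. A single inequality then covers partial and full reuse, for every batch size.
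\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Policy gradient} (PG) methods solve reinforcement learning problems by stochastic gradient ascent on the expected return $J(\vt)$ of a parametric policy. Since $J$ need not be concave, a standard measure of their cost is the number of trajectories needed to find a parameter with $\E\|\nabla J(\vt)\|^2\le\epsilon$.

For REINFORCE~\citep{williams1992} and GPOMDP~\citep{baxter2001}, which use only fresh data, this number is $\cO(\epsilon^{-2})$~\citep{yuan2022}. Reusing past \emph{gradients}, as proposed by \citet{papini2018}, lowers it to $\cO(\epsilon^{-3/2})$~\citep{xu2020,paczolay2024}. Reusing past \emph{trajectories} is harder to analyze, because the current parameter is a function of the data being reused. \citet{lin2024} obtained asymptotic guarantees in this setting. \citet{montenegro2026} introduced RT-PG, which averages the last $\omega$ batches with the \emph{power mean} (PM) weights of \citet{metelli2021}. They proved the rate $\tO(\epsilon^{-2}\omega^{-1})$, and $\tO(\epsilon^{-1})$ under full reuse, with a linear dependence on the dimension. Sample reuse has also been studied for other algorithms~\citep{zheng2026,montenegro2026ppo}, but we know of no other proof of this theorem. Table~\ref{tab:proofs} lists the steps of the existing one.

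The tools we use in their place come from other settings. Exponentiating a regularized importance weight at the scale of its regularizer is the device of \citet{neu2015}. It was used for off-policy value estimation by \citet{gabbianelli2024} and \citet{sakhi2024}, and with sequentially collected data by \citet{haddouche2026}. Averaging an exponential moment over a random parameter is the \emph{method of mixtures}~\citep{robbins1970}. Randomizing a direction to control a norm is standard in PAC-Bayesian mean estimation~\citep{catoni2017,chugg2023}. Shrinking a convex set toward a data-dependent point and comparing volumes is the argument of \citet{blum1999}. The closest use we know is by \citet{lee2024}, who combine it with a Lipschitz bound to build confidence sequences for generalized linear models.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{\citet{montenegro2026}} & \textbf{This work}\\
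\midrule
Fixed target & imported bias and variance bounds, Freedman & $\exp(y)\le1+y+y^2$\\
Euclidean norm & net of directions, union bound & one random guess\\
Data-dependent target & net of parameters, second union bound & the same guess\\
Mean squared error & split on the failure event, worst-case bound & $y\le\exp(y-1)$\\
Partial and full reuse & separate computations & one inequality\\
\bottomrule
\end{tabular}
\caption{Steps that differ between the two proofs. Both also use a Lipschitz bound, a bound on the distance traveled, and the ascent inequality for smooth functions.}
\label{tab:proofs}
\end{table}

\head{Original Contributions}This paper is about the following question:
\begin{center}
\emph{How much machinery does the fast rate of trajectory reuse require?}
\end{center}
We show that one exponential moment and one ratio of volumes are enough.
\begin{itemize}[noitemsep,leftmargin=*]
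\item \textbf{Concentration:} We bound the PM bias and the sampling noise in a single computation, and transfer the bound to the actual iterate with a random guess (Section~\ref{sec:conc}).
\item \textbf{Sample Complexity:} We recover the main theorem of \citet[Section~6]{montenegro2026}, with the same assumptions, algorithm, step sizes, and coefficients. Capping the PM coefficient at one also removes their minimum batch size under full reuse (Section~\ref{sec:sc}).
\end{itemize}
Appendices~\ref{apx:conc} and~\ref{apx:sc} contain the complete proofs. They invoke no concentration inequality, no covering number, and no lemma of the original paper.

\section{Background and Notation}\label{sec:pg}
\textbf{Notation.}~~We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\cB$ for the closed unit ball of $\R^d$. The symbol $\tO$ hides logarithmic factors.

\head{Policy Gradients}A policy $\pi_{\vt}$, with $\vt\in\Theta\subseteq\R^d$, acts for $T$ steps in a Markov decision process with bounded reward $r$ and discount factor $\gamma\in[0,1]$. It generates a trajectory $\tau=(s_t,a_t)_{t=1}^T$ with density $p_{\vt}$. The objective is $J(\vt)\coloneqq\E_{\tau\sim p_{\vt}}[\sum_{t}\gamma^{t-1}r(s_t,a_t)]$, and $J^*\coloneqq\sup_\Theta J$. Its gradient is $\nabla J(\vt)=\E_{\tau\sim p_{\vt}}[\vg_{\vt}(\tau)]$, where
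\[
\vg_{\vt}(\tau)\coloneqq\sum_{t=1}^T c_t(\tau)\,\nabla\log\pi_{\vt}(a_t|s_t)
\]
and $c_t(\tau)$ is the sum of $\gamma^{l-1}r(s_l,a_l)$ over all $l$ (REINFORCE) or over $l\ge t$ (GPOMDP).

We take $T$ finite, and $\Theta$ convex with nonempty interior and containing the iterates, for instance $\Theta=\R^d$.\footnote{These conventions are implicit in \citet{montenegro2026}. Their algorithm has no projection, their Lipschitz constants come from derivative bounds on $\Theta$, and they replace an infinite horizon by a finite effective one.} The two assumptions are those of the original theorem.

\begin{ass}[Policy Regularity]\label{asm:reg}
For all $\vt,s,a$, we have $\|\nabla\log\pi_{\vt}(a|s)\|\le L_1$ and $\|\nabla^2\log\pi_{\vt}(a|s)\|\le L_2$.
\end{ass}

\begin{ass}[Bounded $\chi^2$ Divergence]\label{asm:chi}
There is $D\ge1$ such that $\chi^2(p_{\vt}\|p_{\vt'})\le D-1$ for all $\vt,\vt'\in\Theta$.
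\end{ass}

Both are in force throughout. The first gives $\|\vg_{\vt}(\tau)\|\le G$ and $\|\nabla\vg_{\vt}(\tau)\|\le G_2$, with $G\coloneqq CL_1$ and $G_2\coloneqq CL_2$ for any uniform bound $C$ on $\sum_t|c_t(\tau)|$. We take these constants positive and set
\[
L\coloneqq TL_1G+G_2 .
\]

\head{Importance Weights}For a target $\vt$ and a trajectory $\tau\sim p_{\vt'}$, the importance weight and its PM correction with coefficient $\lambda\in[0,1]$ are
\[
w\coloneqq\frac{p_{\vt}(\tau)}{p_{\vt'}(\tau)}=\prod_{t=1}^T\frac{\pi_{\vt}(a_t|s_t)}{\pi_{\vt'}(a_t|s_t)},
\qquad
W=W_\lambda(\vt,\vt',\tau)\coloneqq\frac{w}{1-\lambda+\lambda w}.
\]
We have $\E[w]=1$ and $\E[w\,\vg_{\vt}(\tau)]=\nabla J(\vt)$, and Assumption~\ref{asm:chi} says that $\E[w^2]\le D$. The weight $W$ is the harmonic mean of $w$ and $1$, with weights $1-\lambda$ and $\lambda$. It satisfies $0\le\lambda W\le1$.

\section{MPM Estimator and Algorithm}\label{sec:algo}
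This section recalls RT-PG, its coefficients, and the two biases that an analysis has to control.

\head{Algorithm}Fix a batch size $N$, a window $\omega$, a step size $\zeta>0$, and a starting point $\vt_1$. Iteration $k$ draws $N$ trajectories $\tau_{k,1},\dots,\tau_{k,N}$ from $p_{\vt_k}$, independently given the past. It then uses the last $\omega_k\coloneqq\min\{\omega,k\}$ batches, which start at iteration $k_0\coloneqq k-\omega_k+1$ and hold $n_k\coloneqq N\omega_k$ trajectories. The \emph{multiple power mean} (MPM) estimator and the update are
\[
\est{k}(\vt)\coloneqq\frac1{n_k}\sum_{i=k_0}^{k}\sum_{j=1}^N W_{\lambda_k}(\vt,\vt_i,\tau_{i,j})\,\vg_{\vt}(\tau_{i,j}),
\qquad
\vt_{k+1}\coloneqq\vt_k+\zeta\,\est{k}(\vt_k).
\]
In the original notation, $\alpha_{i,k}=1/\omega_k$ and $\lambda_{i,k}=\lambda_k$. After $K$ iterations, the output $\vout$ is uniform among $\vt_1,\dots,\vt_K$. We denote the estimation error by $\ve_k(\vt)\coloneqq\est{k}(\vt)-\nabla J(\vt)$.

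\head{Coefficients}Let $x_k\coloneqq\zeta L\omega_k\sqrt D\,n_k^{3/2}/d$ and $\Psi\coloneqq6+3\zeta L\sqrt D$. We allow any deterministic choice of the form
\begin{equation}\label{eq:lambda}
\lambda_k=\min\left\{1,\sqrt{\frac{d\,\ell_k}{Dn_k}}\right\},
\qquad
\log(6+x_k)\le\ell_k\le6\log(\Psi n_k).
\end{equation}
This includes the exact choice of \citet[Appendix~C]{montenegro2026}, which is
\begin{equation}\label{eq:orig}
\ell_k=\frac43\left(\log A_k+\frac1d\log\frac1{\delta_k}\right),
\qquad
A_k\coloneqq6+\frac{3\sqrt3}{4}\cdot\frac{\zeta L\omega_kn_k}{\sqrt d}\left(1+\sqrt{\tfrac34Dn_k}\right),
\end{equation}
with $\delta_k=n_k^{-2}$. Indeed, $6+x_k\le A_k\le\Psi n_k^{5/2}$, so $\log(6+x_k)\le\ell_k\le\frac43\log\Psi+6\log n_k$. They take $N$ large enough for the square root in~\eqref{eq:lambda} to be at most one, so the cap is inactive whenever their algorithm is defined.

\head{Sources of Bias}The estimator has a \emph{PM bias}, because $W\ne w$. It also has a \emph{target bias}, because it is evaluated at $\vt_k$, which depends on the trajectories in the window. Both terms are from the original paper.

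\section{MPM Estimator Concentration}\label{sec:conc}
We treat the PM bias first, at a fixed target, and then the target bias. We will need one deterministic fact.

\begin{lemma}[Regularity]\label{lem:reg}
The gradient $\nabla J$ is $L$-Lipschitz. For every realization of the data, $\est{k}$ is bounded by $G/\lambda_k$ and is $(L/\lambda_k)$-Lipschitz. Hence, $\ve_k$ is $(2L/\lambda_k)$-Lipschitz.
\end{lemma}

\head{History-independent Target}Let $\cF_{k_0}$ be the $\sigma$-field generated by the batches that precede the window. It determines $\vt_{k_0}$.

\begin{lemma}[Exponential Moment at a Fixed Target]\label{lem:mgf}
For every fixed $\vt\in\Theta$ and $\vu\in\cB$,
\[
\E\left[\exp\left(\frac{n_k\lambda_k}{G}\langle\vu,\ve_k(\vt)\rangle\right)\,\middle|\,\cF_{k_0}\right]\le\exp\left(2n_k\lambda_k^2D\right).
\]
\end{lemma}

At this scale, the PM bias and the noise each cost at most $\lambda_k^2D$ per trajectory. There is therefore no need to center the estimator and study the two separately.

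\head{History-dependent Target $\vt_k$}The next result is the core of the analysis.

\begin{thr}[Error at the Iterate]\label{thr:conc}
Run RT-PG with the coefficients~\eqref{eq:lambda}; the upper bound on $\ell_k$ is not needed here. Let $\sigma_k\coloneqq G\sqrt{Dd\,\ell_k/n_k}$ and $Y_k\coloneqq\|\ve_k(\vt_k)\|/(10\sigma_k)$. Then
\[
\E\left[\exp\big(5d\ell_k(Y_k-1)\big)\right]\le1
\qquad\text{and}\qquad
\E\|\ve_k(\vt_k)\|^2\le\frac{100\,G^2Dd\,\ell_k}{n_k}.
\]
\end{thr}

The proof draws a target uniformly from a convex set that is known, at the start of the window, to contain $\vt_k$. It also draws a direction uniformly from $\cB$. Lemma~\ref{lem:mgf} applies to this pair. Whatever the data are, with probability $\exp(-2d\ell_k)$ the target is near $\vt_k$ and the direction is aligned with $\ve_k(\vt_k)$. Restricting the expectation to this event gives the theorem. The guess exists only in the analysis.

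The original concentration results follow as well. With~\eqref{eq:orig} and $\delta_k=n_k^{-2}$, the second inequality is the mean squared error bound of \citet[Appendix~D]{montenegro2026}, with the constant $400/3$ in place of $260$. With~\eqref{eq:orig} and any $\delta_k\in(0,1)$, we have $d\ell_k\ge\log(1/\delta_k)$. Markov's inequality then gives $\|\ve_k(\vt_k)\|\le12\sigma_k$ with probability at least $1-\delta_k$, which implies their high-probability bound at $\vt_k$.

\section{Convergence and Sample Complexity}\label{sec:sc}
Inserting Theorem~\ref{thr:conc} into the usual ascent inequality gives the main result.

\begin{thr}[RT-PG Sample Complexity]\label{thr:main}
Let $L_J$ be any Lipschitz constant of $\nabla J$, and let $\Delta\coloneqq J^*-J(\vt_1)$. Under Assumptions~\ref{asm:reg} and~\ref{asm:chi}, run RT-PG with $\zeta\le1/L_J$ and the coefficients~\eqref{eq:lambda}. For all $N,\omega,K\ge1$, with $n_K=N\min\{\omega,K\}$,
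\begin{equation}\label{eq:main}
\E\|\nabla J(\vout)\|^2\le\frac{2\Delta}{\zeta K}+\frac{600\,G^2Dd\,\log^2(\Psi n_K)}{n_K}.
\end{equation}
For $\epsilon\in(0,G^2]$, let $m\coloneqq1200\,G^2Dd/\epsilon$ and $n_\epsilon\coloneqq4m\log^2(\Psi m)=\tO(G^2Dd/\epsilon)$. Then $\E\|\nabla J(\vout)\|^2\le\epsilon$ whenever $K\ge4\Delta/(\zeta\epsilon)$ and $n_K\ge n_\epsilon$. In particular, for such $K$:
\begin{itemize}[leftmargin=*]
\item (\textbf{partial reuse}) if $\omega<K$, a batch size $N\ge n_\epsilon/\omega=\tO\big(\frac{G^2Dd}{\epsilon\omega}\big)$ suffices, and the sample complexity is\footnote{As in the original statement, the counts are taken at the thresholds, without rounding to integers. Under partial reuse, rounding costs a factor of at most $4$ if $\omega\le n_\epsilon$; otherwise $N=1$ suffices and the count is $K$. Under full reuse, it adds at most one batch.}
\[
NK=\tO\left(\frac{G^2Dd}{\epsilon}\max\left\{1,\frac{\Delta}{\zeta\omega\epsilon}\right\}\right);
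\]
\item (\textbf{full reuse}) if $\omega\ge K$, any batch size with $NK\ge n_\epsilon$ suffices, and the sample complexity is
\[
NK=\tO\left(\frac1\epsilon\max\left\{G^2Dd,\frac{N\Delta}{\zeta}\right\}\right).
\]
\end{itemize}
\end{thr}

\head{Comparison with the Original Theorem}The partial reuse statement is the one of \citet{montenegro2026}. Under full reuse, their batch size $N=\tO(d/D)$ gives their bound $\tO\big(\frac d\epsilon\max\{G^2D,\frac{\Delta}{D\zeta}\}\big)$. We take from their proof the localization around $\vt_{k_0}$, the Lipschitz estimate, and the ascent step, all of which are reproved below. The simplification lies in the probabilistic part.

\head{Strengths}Inequality~\eqref{eq:main} has no condition on the batch size. Full reuse therefore achieves $\tO((G^2Dd+\Delta/\zeta)/\epsilon)$ with one new trajectory per iteration. The two regimes differ only through the number $n_K$ of trajectories in the last window.

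\head{Limitations}The assumptions, which are uniform over $\Theta$, remain restrictive. The coefficients still depend on $D$, and the rate is still linear in $d$. In our proof, this factor is the price of guessing two $d$-dimensional vectors.

\section{Conclusion}
We proved the sample complexity theorem for RT-PG by applying one elementary exponential moment bound at a random target and direction. We do not address whether a different algorithm can reach the rate $\tO(\epsilon^{-1})$ without the factor $d$, or without Assumption~\ref{asm:chi}.

\appendix

\section{Proofs of Section~\ref{sec:conc}}\label{apx:conc}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix $\vt'$, $\tau$, and $\lambda\in[0,1]$, and differentiate in $\vt$. Since $\nabla W=W(1-\lambda W)\nabla\log w$ and $\|\nabla\log w\|\le TL_1$,
\[
\|\nabla(W\vg_{\vt}(\tau))\|\le W(TL_1G+G_2)=WL .
\]
For $\lambda=\lambda_k$ we have $W\le1/\lambda_k$, and averaging over the window gives both claims on $\est{k}$. For $\lambda=0$ we have $W=w$, so $\|\nabla^2J(\vt)\|=\|\nabla\E_{\tau\sim p_{\vt'}}[w\,\vg_{\vt}(\tau)]\|\le L\,\E[w]=L$. Differentiation under the expectation is justified by $w\le\exp(TL_1\|\vt-\vt'\|)$.
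\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Write $\lambda=\lambda_k$. Take a trajectory $\tau=\tau_{i,j}$ of the window and condition on all trajectories drawn before it, so that $\vt_i$ is fixed and $\tau\sim p_{\vt_i}$. Let $w$ and $W$ be its weights for the target $\vt$, and set
\[
z\coloneqq\langle\vu,\vg_{\vt}(\tau)\rangle/G\in[-1,1],
\qquad
\mu\coloneqq\E[wz]=\langle\vu,\nabla J(\vt)\rangle/G .
\]
We first derive the two PM moment bounds~\citep[cf.][]{metelli2021}. A harmonic mean is at most the quadratic mean, so $\E[W^2]\le(1-\lambda)\E[w^2]+\lambda\le D$. Since $w-W=\lambda W(w-1)$ and $\E[(w-1)^2]\le D$, Cauchy--Schwarz gives $\E|w-W|\le\lambda D$. Now $|\lambda Wz|\le1$, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. Hence,
\[
\E[\exp(\lambda Wz)]\le1+\lambda\mu+\lambda\E|w-W|+\lambda^2\E[W^2]\le\exp(\lambda\mu+2\lambda^2D).
\]
The exponent in the lemma is the sum of $\lambda(Wz-\mu)$ over the $n_k$ trajectories of the window. Apply this conditional bound to each of them, from the last to the first.
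\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:conc}]
Drop the index $k$ from $n,\lambda,\ell,x,\sigma,Y,\ve$, and let $b\coloneqq d\ell\ge1$. If $\lambda=1$, then $\sigma\ge GD\ge G$ and $\|\ve(\vt_k)\|\le2G$, so $Y\le1$ and both claims hold. Otherwise, $n\lambda^2D=b$ and $\sigma=GD\lambda$, so that $n\lambda/G=b/\sigma$.

\head{Part $(i)$: Drawing the Guess}For $i\le k$, we have $1/\lambda_i\le\sqrt{Dn}$ by~\eqref{eq:lambda}. By Lemma~\ref{lem:reg}, each update so far has length at most $\zeta G\sqrt{Dn}$. Thus,
\[
\vt_k\in\reach\coloneqq\Theta\cap(\vt_{k_0}+\rho\cB),
\qquad
\rho\coloneqq\zeta G\omega_k\sqrt{Dn}.
\]
The set $\reach$ is convex, has positive volume, and is determined by $\cF_{k_0}$. Given the whole run, draw $(\guess,\vu)$ uniformly from $\reach\times\cB$. Integrating Lemma~\ref{lem:mgf} over this set, by Tonelli's theorem, gives
\begin{equation}\label{eq:guess}
\E\left[\exp\left(\frac b\sigma\langle\vu,\ve(\guess)\rangle\right)\right]\le\exp(2b).
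\end{equation}

\head{Part $(ii)$: The Event of a Good Guess}Let $\vv\coloneqq\ve(\vt_k)/\|\ve(\vt_k)\|$, with $\vv\coloneqq0$ if the error vanishes. Let $\eta\coloneqq4\exp(-2\ell)$, so that $\eta\le4/(6+x)^2\le\min\{1,1/(4x)\}$. Call the guess \emph{good} if
\[
\guess\in(1-\eta)\vt_k+\eta\reach
\qquad\text{and}\qquad
\vu\in\tfrac34\vv+\tfrac14\cB .
\]
By convexity, these two scaled copies lie inside $\reach$ and $\cB$. Given the run, the guess is therefore good with probability exactly $(\eta/4)^d=\exp(-2b)$. A good guess has $\|\guess-\vt_k\|\le2\rho\eta$, so Lemma~\ref{lem:reg} gives
\[
\|\ve(\guess)-\ve(\vt_k)\|\le\frac{4L\rho\eta}{\lambda}=\frac{4L\rho\eta\,n}{Gb}\,\sigma=\frac{4\eta x}{\ell}\,\sigma\le\sigma .
\]
It also has $\langle\vu,\ve(\vt_k)\rangle\ge(\frac34-\frac14)\|\ve(\vt_k)\|=5\sigma Y$. Together, these give $\langle\vu,\ve(\guess)\rangle\ge(5Y-1)\sigma$.

\head{Part $(iii)$: Conclusion}Keeping only the good guesses in~\eqref{eq:guess}, we obtain
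\[
\exp(-2b)\;\E\left[\exp\big(b(5Y-1)\big)\right]\le\exp(2b),
\]
which is the first claim. Since $Y\le\exp(Y-1)$, it implies $\E[Y^{5b}]\le1$. As $5b\ge2$, Jensen's inequality gives $\E[Y^2]\le1$, which is the second.
\end{proof}

\section{Proofs of Section~\ref{sec:sc}}\label{apx:sc}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
Since $\nabla J$ is $L_J$-Lipschitz and $\zeta L_J\le1$,
\[
J(\vt_{k+1})-J(\vt_k)\ge\zeta\langle\nabla J(\vt_k),\est{k}(\vt_k)\rangle-\frac\zeta2\|\est{k}(\vt_k)\|^2
=\frac\zeta2\left(\|\nabla J(\vt_k)\|^2-\|\ve_k(\vt_k)\|^2\right).
\]
Sum over $k\le K$, take expectations, and apply Theorem~\ref{thr:conc} with $\ell_k\le6\log(\Psi n_K)$:
\[
\E\|\nabla J(\vout)\|^2\le\frac{2\Delta}{\zeta K}+\frac{600\,G^2Dd\log(\Psi n_K)}{N}\cdot\frac1K\sum_{k=1}^K\frac1{\omega_k}.
\]
The sequence $1/\omega_k$ is nonincreasing, so its average is at most the average of its first $\omega_K$ terms. The latter is at most $(1+\log\omega_K)/\omega_K\le\log(\Psi n_K)/\omega_K$. This proves~\eqref{eq:main}.

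The first term of~\eqref{eq:main} is at most $\epsilon/2$ when $K\ge4\Delta/(\zeta\epsilon)$. The second equals $\frac\epsilon2h(n_K)$, where $h(n)\coloneqq m\log^2(\Psi n)/n$ is decreasing for $\log(\Psi n)\ge2$. With $y\coloneqq\Psi m\ge7200$, we have $\Psi n_\epsilon=4y\log^2y\le y^2$. Hence, $h(n_K)\le h(n_\epsilon)\le1$ whenever $n_K\ge n_\epsilon$.

Finally, $n_K=N\omega$ under partial reuse, where the thresholds are $N=n_\epsilon/\omega$ and $K=\max\{\omega,4\Delta/(\zeta\epsilon)\}$. Under full reuse, $n_K=NK$, and the threshold is $K=\max\{n_\epsilon/N,4\Delta/(\zeta\epsilon)\}$. Multiplying $N$ by $K$ gives the two sample complexities.
\end{proof}

\end{document}
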